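\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{assume}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\w}{\boldsymbol{w}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\bv}[1]{\mathbf{#1}}
\newcommand{\half}{{(t+\frac12)}}
\newcommand{\Am}{\mathcal{A}_m}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\begin{document}
\title{Validated Feature Reconstruction in Federated Learning: The Optimal Convergence Rate for Every Correlation Level}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Federated learning (FL) with semantic feature reconstruction (FedSFR) trains image codecs by letting clients with weak uplinks send feature vectors, on which the parameter server runs additional feature reconstruction (FR) steps. Its known convergence rate over $T$ iterations is $\mathcal{O}(1/\sqrt T)$. That guarantee needs an alignment assumption and a small server learning rate, and its order is the same however informative FR is. We propose FedVFR, in which the clients validate each FR update with one scalar and the server learns how much of the update to apply. Without any alignment assumption, we prove the rate $\mathcal{O}(\min\{1/\sqrt T,\,1/(\rho^2T)\})$, where $\rho$ is the average correlation between the FR gradient and the true gradient and is unknown to the algorithm. The first branch holds for arbitrary FR updates and has the optimal leading coefficient up to a numerical factor. The second needs only a mild condition on the scale of the FR gradient. A lower bound for all randomized algorithms matches this rate for every $\rho$. We also show that no constant learning rates give the original FedSFR such a guarantee.
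\end{abstract}

\section{Introduction}
Image semantic communication (ISC) replaces separate compression and channel coding by a neural joint source-channel coding (JSCC) autoencoder \cite{jscc}. Such a codec must be retrained as its users' data change. Federated learning (FL) allows this without collecting images at a parameter server (PS), but it places a heavy load on the uplink. The usual remedy is top-$S$ sparsification with error feedback \cite{stich,ef}.

Huh, Kim, and Choi \cite{huh} introduced FedSFR for clients whose channels are too weak to carry a useful sparse update. These clients send encoder outputs, and the PS refines the aggregated model by feature reconstruction (FR). The main theorem of \cite{huh} gives the rate $\mathcal{O}(1/\sqrt T)$, provided that the FR update is aligned with the sparsification error and the server learning rate is of order $T^{-3/4}$. In that bound, however, FR appears only as a cost, and better alignment changes only lower-order terms. Thus the theorem does not say how much FR can accelerate training, and it does not cover FR updates that violate the alignment condition.

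Later work extended FedSFR to quantized codecs \cite{huh2} and added safeguards against harmful FR updates. The PS in \cite{huh3} compares the models before and after FR on public data, and the PS in \cite{arc} turns the FR update toward recent aggregation directions. Both safeguards are supported by experiments rather than by a convergence rate. Without FR, error feedback under partial participation was analyzed in \cite{lili}, and SCAFCOM \cite{scafcom} attains the best known leading term for biased compression, which is of order $1/\sqrt T$. Methods with server data or a proxy loss \cite{mai,chayti,woodworth} rely on a known similarity between the two objectives, and their non-convex rates remain of order $1/\sqrt T$ when the true gradients are noisy.

Our approach draws on online learning. Zhuang, Cutkosky, and Orabona \cite{zhuang} learned the step size of stochastic gradient descent (SGD) by minimizing regret on the smoothness upper bound, and we apply their idea to the FR direction. Gradient agreement was used to gate auxiliary losses in \cite{du}, and the weight of gradients on machine-labeled data is tuned online in \cite{sfyraki}. Directional hints are known to help in online linear optimization \cite{dekel,bhaskara} and in zeroth-order optimization \cite{ryab}. To our knowledge, none of these works determines the non-convex stochastic rate as a function of the quality of an untrusted gradient, or treats the delay caused by error feedback.

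We determine this rate, using an algorithm that we call FL with validated feature reconstruction (FedVFR). Our contributions are the following.
\begin{itemize}
\item We remove the alignment assumption, the bound on the FR gradient, and the restriction on the server learning rate. For arbitrary FR updates, FedVFR keeps the leading term that is optimal without FR.
\item We prove that the same run converges at the rate $\mathcal{O}(1/(\rho^2T))$, where $\rho$ is the average correlation between the FR gradient and the true gradient. This improves the order of the bounds in \cite{huh,scafcom} whenever $\rho\gg T^{-1/4}$.
\item We prove a matching lower bound for every $\rho\in[0,1]$ and all randomized algorithms.
\item We show that the original FedSFR with constant learning rates either fails to converge on some instance, or is no faster than $1/\sqrt T$ even with perfect FR.
\end{itemize}

\section{System Model}
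This section fixes the setting, which is that of \cite{huh}, and recalls the result to be improved. Table~\ref{tab} lists the main symbols. All norms are Euclidean.

\begin{table}[t]
\caption{Main notation.}\label{tab}
\centering
\begin{tabular}{cl}
\hline
\textbf{Notation}&\textbf{Description}\\\hline
$\w^{(t)}$ / $\w^\half$&Broadcast model / model after aggregation\\
$\bv m_k^{(t)}$ / $\bv c_k^{(t)}$&Error memory / control variate of client $k$\\
$\bv h^{(t)}$ / $\bv u^{(t)}$&FR gradient / FR step applied by the PS\\
$q=K_m/K$&Fraction of clients that send model updates\\
$\delta=S/N$, \ $\tau=1/(q\delta)$&Sparsification ratio, mean refresh time of a coordinate\\
$\omega=q^{-1}\sum_kp_k^2$&Sampling factor, equal to $1/K_m$ for equal weights\\
$\eta=\eta_cE_c$&Effective client learning rate\\\hline
\end{tabular}
\end{table}

\subsection{Image Semantic Communication}
An encoder $f_{\boldsymbol\theta}$ maps an image $\bv X$ to a feature vector $\bv y$. The channel adds noise $\bv n$ to $\tilde{\bv y}=\bv y/\|\bv y\|$, and a decoder outputs $f^{-1}_{\boldsymbol\phi}(\tilde{\bv y}+\bv n)$. Write $\w=\{\boldsymbol\theta,\boldsymbol\phi\}\in\mathbb R^N$. The objective $F_k(\w)$ of client $k\in\{1,\dots,K\}$ is the mean squared image error on its data. The global objective is $F=\sum_kp_kF_k$, where $p_k\ge0$ and $\sum_kp_k=1$. The FR objective $F_s$ composes the networks in the opposite order: it is the mean squared error between $f_{\boldsymbol\theta}(f^{-1}_{\boldsymbol\phi}(\tilde{\bv y}+\bv n))$ and $\bv y$ over the features received by the PS.

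\subsection{Federated Learning}
At iteration $t\in\{0,\dots,T-1\}$, a set $\Am^{(t)}$ of $K_m$ clients sends model updates, and $K_o$ other clients send features. Each of them starts from $\w_k^{(t,0)}=\w^{(t)}$ and takes $E_c$ SGD steps with mini-batch gradients $\nabla F_k^{(t,e)}$:
\begin{equation}\label{local}
\w_k^{(t,e+1)}=\w_k^{(t,e)}-\eta_c\nabla F_k^{(t,e)}(\w_k^{(t,e)}),\qquad
\bv v_k^{(t)}=\frac1{E_c}\sum_{e=0}^{E_c-1}\nabla F_k^{(t,e)}(\w_k^{(t,e)}).
\end{equation}
In FedSFR, client $k\in\Am^{(t)}$ sends $\bv g_k^{(t)}=\mathsf{Sparse}(\bv m_k^{(t)}+\eta\bv v_k^{(t)})$ and keeps the remainder as $\bv m_k^{(t+1)}$. The only property of top-$S$ sparsification that we use is $\|\bv v-\mathsf{Sparse}(\bv v)\|^2\le(1-\delta)\|\bv v\|^2$. The PS forms $\w^\half=\w^{(t)}-q^{-1}\sum_{k\in\Am^{(t)}}p_k\bv g_k^{(t)}$ and takes $E_s$ SGD steps on $F_s$ with learning rate $\eta_s$. Let $\bv h^{(t)}$ be the average of these $E_s$ gradients. FedSFR then broadcasts $\w^{(t+1)}=\w^\half-\eta_sE_s\bv h^{(t)}$.

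The performance criterion is $\Gamma/T$, where
\[
\Gamma=\sum_{t=0}^{T-1}\E\|\nabla F(\w^{(t)})\|^2 .
\]
Theorem 1 of \cite{huh} states that $\Gamma/T=\mathcal O(1/\sqrt T)$ for $\eta_c\asymp T^{-1/2}$ and $\eta_s\asymp T^{-3/4}$. Besides standard conditions on the clients, it assumes that the FR gradients have second moment at most $G_s^2$ and that, at every iteration,
\begin{equation}\label{align}
\|\bv m-\bv b\|^2\le\epsilon(\|\bv m\|^2+\|\bv b\|^2),\qquad \bv m=\sum\nolimits_kp_k\bv m_k^{(t+1)},\quad \bv b=\eta_sE_s\bv h^{(t)},
\end{equation}
for some $\epsilon\le1$.

\section{FL with Validated Feature Reconstruction}
FedVFR treats $\bv h^{(t)}$ as a proposal. The clients measure the slope of $F$ along it, and the PS uses past measurements to choose the FR step. The algorithm uses the constants $L,\Delta,G$ of Section~\ref{sec:conv} and an integer $J\ge0$. Let $\lambda_0=0$, and let $\lambda_1,\dots,\lambda_M$ be the $M=4J+2$ numbers $\pm2^i/(10L)$ with $|i|\le J$. Put
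\[
\bar G^2=(1+\omega)G^2,\qquad\gamma=L/\bar G^2,\qquad W_0^{(0)}=1,\qquad W_j^{(0)}=\gamma\Delta/M\quad(j\ge1).
\]
All memories $\bv m_k$ and control variates $\bv c_k$ start at zero. We take $S$ to be half the number of entries that a client in $\Am^{(t)}$ can send. An iteration has five steps.

\texttt{Step 1.} The participating clients run \eqref{local}.

\texttt{Step 2.} Each $k\in\Am^{(t)}$ draws the coordinate projection $\bv Q_k^{(t)}$ onto $S$ uniformly random coordinates and computes
\begin{align*}
\bv g_k^{(t)}&=\mathsf{Sparse}\big(\bv m_k^{(t)}+\eta(\bv v_k^{(t)}-\bv c_k^{(t)})\big),\\
\bv m_k^{(t+1)}&=\bv m_k^{(t)}+\eta(\bv v_k^{(t)}-\bv c_k^{(t)})-\bv g_k^{(t)},\\
\bv c_k^{(t+1)}&=\bv c_k^{(t)}+\bv Q_k^{(t)}(\bv v_k^{(t)}-\bv c_k^{(t)}).
\end{align*}
It sends $\bv g_k^{(t)}$, the $S$-sparse change of $\bv c_k$, and two scalars: $\|\bv m_k^{(t+1)}\|$ and, if $t\ge1$, the slope $\ip{\nabla F_k^{(t,0)}(\w^{(t)})}{\bv h^{(t-1)}}$. The feature clients send features as in FedSFR. All clients outside $\Am^{(t)}$ keep $\bv m_k$ and $\bv c_k$; the memory reset of \cite{huh} is not used.

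\texttt{Step 3.} The PS computes
\[
\w^\half=\w^{(t)}-\eta\sum_kp_k\bv c_k^{(t)}-\frac1q\sum_{k\in\Am^{(t)}}p_k\bv g_k^{(t)},\qquad
D^{(t+1)}=\frac1q\sum_kp_k\|\bv m_k^{(t+1)}\|.
\]

\texttt{Step 4.} The PS runs FR from $\w^\half$, with any $\eta_s$ and $E_s$, and obtains $\bv h^{(t)}$. It forms the candidate steps $\bv u_j^{(t)}=\lambda_j\bv h^{(t)}$ and sets
\[
P_j^{(t)}=3L\|\bv u_j^{(t)}\|^2+LD^{(t+1)}\|\bv u_j^{(t)}\|,\qquad
\pi_j^{(t)}=\frac{W_j^{(t)}e^{-\gamma P_j^{(t)}}}{\sum_iW_i^{(t)}e^{-\gamma P_i^{(t)}}},\qquad
\bv u^{(t)}=\sum_j\pi_j^{(t)}\bv u_j^{(t)}.
\]

\texttt{Step 5.} The PS broadcasts $\w^{(t+1)}=\w^\half-\bv u^{(t)}$ and $\bv h^{(t)}$. When the slopes arrive in \texttt{step 2} of the next iteration, it computes
\[
s^{(t)}=\frac1q\sum_{k\in\Am^{(t+1)}}p_k\ip{\nabla F_k^{(t+1,0)}(\w^{(t+1)})}{\bv h^{(t)}},\qquad
W_j^{(t+1)}=W_j^{(t)}e^{-\gamma P_j^{(t)}}\varphi(\gamma\lambda_js^{(t)}),
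\]
where $\varphi(x)=1+x+x^2/2>0$.

The first term of $P_j^{(t)}$ pays for curvature and measurement noise. The second is needed because of error feedback: the slope is measured at the broadcast model, which does not yet contain the updates held in the memories. This term vanishes for the zero step, so it does not affect the guarantee for useless FR.

Several components are borrowed. Control variates are used as in \cite{scaffold,gorbunov}. The function $\varphi$ comes from Catoni's estimator \cite{catoni} and lets us work with second moments only. Giving one candidate a large initial weight, to keep the regret against it small, is in the spirit of \cite{evendar}.

\section{Convergence Analysis}\label{sec:conv}
We first define the quantity that replaces $\epsilon$. Let $\bv a^{(t)}=\nabla F(\w^\half)$ and, with sums over $t=0,\dots,T-1$,
\[
A=\sum_t\E\|\bv a^{(t)}\|^2,\quad B=\sum_t\E\|\bv h^{(t)}\|^2,\quad C=\sum_t\E\ip{\bv a^{(t)}}{\bv h^{(t)}},\qquad
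\rho=\frac{|C|}{\sqrt{AB}},\quad\kappa=\frac CB .
\]
If $AB=0$, set $\rho=\kappa=0$. Thus $\rho\in[0,1]$ is the correlation between the FR gradient and the true gradient, and $\kappa$ is the regression coefficient. Both describe the run, and the algorithm knows neither. Since they are averages, individual FR updates may point in any direction.

\begin{assume}\label{as1}
Each $F_k$ is $L$-smooth, and $F(\w^{(0)})-\inf F\le\Delta$ for some $\Delta>0$.
\end{assume}
\begin{assume}\label{as2}
At every $\w$, the mini-batch gradient $\nabla F_k^{(t,e)}(\w)$ has mean $\nabla F_k(\w)$, variance at most $\sigma^2$, and second moment at most $G^2$, where $0<\sigma\le G$.
\end{assume}
\begin{assume}\label{as3}
The set $\Am^{(t)}$ is a uniformly random $K_m$-subset. This set, the clients' mini-batches, and the projections of iteration $t$ are mutually independent, and independent of everything generated in earlier iterations. Moreover, $\E\|\bv h^{(t)}\|^2<\infty$.
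\end{assume}

These are the standard conditions of \cite{huh}, with its sampling model made explicit; one may always take $\sigma=G$. Nothing is assumed about the direction of $\bv h^{(t)}$, which may be chosen adversarially from the whole past. The three assumptions are in force throughout, and all proofs are in the appendices.

\begin{lemma}\label{l1}
For fixed vectors $\bv v_k$, the error $\boldsymbol\xi=q^{-1}\sum_{k\in\Am^{(t)}}p_k\bv v_k-\sum_kp_k\bv v_k$ satisfies $\E\boldsymbol\xi=\bv 0$ and $\E\|\boldsymbol\xi\|^2\le q^{-1}\sum_kp_k^2\|\bv v_k\|^2$.
\end{lemma}

As usual for error feedback \cite{stich,ef}, we follow virtual models in which the memories have been flushed:
\[
\x^{(t)}=\w^{(t)}-\frac1q\sum_kp_k\bv m_k^{(t)},\qquad
\x^\half=\w^\half-\frac1q\sum_kp_k\bv m_k^{(t+1)} .
\]
Write $V=\omega\sigma^2/E_c$, $\psi=L\eta\tau G$, and $U=\sum_t\E\|\bv u^{(t)}\|^2$.

\begin{lemma}\label{l2}
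For all $t$, $\|\w^{(t)}-\x^{(t)}\|\le D^{(t)}$ and $L^2\,\E[(D^{(t)})^2]\le16\psi^2$, where $D^{(0)}=0$.
\end{lemma}

The next two lemmas bound the change of $F$ in the two halves of an iteration.

\begin{lemma}\label{l3}
If $0<\eta\le\eta_{\max}:=1/(12(1+\omega)\tau L)$, then
\[
\sum_t\E\big[F(\x^\half)-F(\x^{(t)})\big]\le-\frac\eta4\Gamma+\frac L2U+\mathcal E,\qquad
\mathcal E=27TL\eta^2V+41T\eta\psi^2+\frac{\eta G^2}3 .
\]
\end{lemma}

\begin{lemma}\label{l4}
For every $j\in\{0,\dots,M\}$,
\[
\sum_t\E\big[F(\x^{(t+1)})-F(\x^\half)\big]\le R_j-\frac{3L}2U-\Pi_j,
\]
where $R_j=\gamma^{-1}\log\big((1+\gamma\Delta)/W_j^{(0)}\big)$ and
$\Pi_j=\sum_t\E\big[\ip{\bv a^{(t)}}{\bv u_j^{(t)}}-4L\|\bv u_j^{(t)}\|^2-LD^{(t+1)}\|\bv u_j^{(t)}\|\big]$.
\end{lemma}

For $j=0$, \textbf{Lemma~\ref{l4}} says that FR raises the loss by at most $\Delta$ in total, whatever the FR gradients are. For $j\ge1$, it says that the PS collects the gain $\Pi_j$ of any fixed multiplier, at a cost that does not grow with $T$. The negative term in $U$ pays for the staleness that FR steps cause in the control variates.

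\begin{thm}\label{t1}
Under Assumptions~\ref{as1}--\ref{as3}, FedVFR with $0<\eta\le\eta_{\max}$ has both of the following properties.

(i) For arbitrary FR gradients,
\[
\frac\Gamma T\le\frac{8\Delta}{\eta T}+108L\eta V+164L^2\eta^2\tau^2G^2+\frac{2G^2}T .
\]

(ii) If $2^{-J}\le|\kappa|\le2^J$, then
\[
\frac\Gamma T\le\frac{56\,Q}{\rho^2T},\qquad
Q=L\Delta+35TL^2\eta^2\tau^2G^2+\bar G^2\Lambda,\qquad
\Lambda=1+\log\Big(M\Big(1+\frac{\bar G^2}{L\Delta}\Big)\Big).
\]
\end{thm}

The condition on $\kappa$ is mild, since a range of scales from $2^{-J}$ to $2^J$ costs only $\log(4J+2)$. Substituting a learning rate gives our main rate.

\begin{cor}\label{c1}
Let $\eta=\min\{\eta_{\max},\ (\Delta/(LVT))^{1/2},\ (\Delta/(L^2\tau^2G^2T))^{1/3}\}$. Then
\[
\frac\Gamma T=\mathcal O\bigg(\min\bigg\{\sqrt{\frac{L\Delta V}T}+\Big(\frac{L\Delta\tau G}T\Big)^{2/3}+\frac{(1+\omega)\tau L\Delta+G^2}T,\quad
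\frac{L\Delta\tau^2G^2/V+\bar G^2\Lambda}{\rho^2T}\bigg\}\bigg),
\]
with a universal implied constant. The second entry is present whenever $2^{-J}\le|\kappa|\le2^J$.
\end{cor}

According to \textbf{Corollary~\ref{c1}}, one choice of parameters gives $\mathcal O(\min\{1/\sqrt T,1/(\rho^2T)\})$ for all $\rho$. For example, suppose that \eqref{align} holds on average with the true gradient in place of the memory, that is, $\sum_t\E\|\bv a^{(t)}-\bv h^{(t)}\|^2\le\epsilon(A+B)$ with $\epsilon<1$ and $A>0$. Then $2C\ge(1-\epsilon)(A+B)$. Together with $C^2\le AB$, this gives $\rho\ge1-\epsilon$ and $(1-\epsilon)/2\le\kappa\le2/(1-\epsilon)$. Hence the rate is $\mathcal O(1/((1-\epsilon)^2T))$ as soon as $2^J\ge2/(1-\epsilon)$.

We now show that the rate cannot be improved. Consider any randomized algorithm that, in each iteration, announces a model $\w^{(t)}$, makes $n$ adaptive stochastic gradient queries, and then makes one FR query. All query points are arbitrary, and communication is unlimited. FedVFR is such an algorithm with $n=K_mE_c$, since the feature clients influence it only through $\bv h^{(t)}$.

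\begin{thm}\label{t2}
Let $L,\Delta,\sigma>0$, $\rho\in[0,1]$, and $n,T\ge1$, and let $N$ be sufficiently large. For every such algorithm there is an instance with identical clients that satisfies Assumptions~\ref{as1} and \ref{as2} with $\w^{(0)}=\bv 0$ and $G^2=\sigma^2+4L\Delta$, whose FR gradient satisfies
\[
\E\ip{\nabla F(\w)}{\bv h}=\E\|\bv h\|^2=\rho^2\|\nabla F(\w)\|^2\quad\text{at every query point }\w,
\]
and on which
\[
\frac\Gamma T\ge10^{-6}\min\bigg\{L\Delta,\ \sqrt{\frac{L\Delta\sigma^2}{nT}},\ \frac{L\Delta}{\rho^2T}\bigg\}.
\]
\end{thm}

For $\rho>0$, the correlation on this instance is exactly $\rho$, and $\kappa=1$. The case $\rho=0$ is known from \cite{arjevani} and, with bounded gradients, from \cite{cmo}; our proof adds the FR oracle to their construction. That case also explains why we changed the notion of alignment. The memory in \eqref{align} is a function of the clients' stochastic gradients. Revealing it exactly to the PS, which corresponds to $\epsilon=0$, therefore cannot give a rate better than $1/\sqrt T$.

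\section{Comparison and Discussion}
The comparisons in this section are analytical; we report no experiments.

\textbf{Comparison with the Baselines.}\quad In our notation, the coefficient of $1/\sqrt T$ in Theorem 1 of \cite{huh} is at least $4E_cG\sqrt{L\Delta K/K_m}+E_s^2G_s^2/E_c$. Ours is $\mathcal O(\sqrt{L\Delta V})$. It contains no FR term, and $V\le KG^2/(K_mE_c)$ for all weights. For equal weights, our leading term is $\sqrt{L\Delta\sigma^2/(K_mE_cT)}$, which is also that of SCAFCOM \cite{scafcom}. We do not claim this term as new. The improvement is that it survives arbitrary FR updates, and that the same run is faster in order whenever $\rho\gg T^{-1/4}$.

\textbf{Learning Rate.}\quad The analysis in \cite{huh} suggests taking $\eta_s<\eta_c$. The next result confirms that this is necessary for FedSFR, and shows that it rules out any gain in order.

\begin{prop}\label{p1}
Run the original FedSFR with $K=2$ identical clients, $K_m=K_o=N=S=E_c=E_s=1$, and constant rates $0<\eta_c\le1/2$ and $\eta_s>0$ that may depend on $T$. Consider instances with $L=1$, $\Delta\le3$, $G\le2$, and $G_s\le1$. If $\eta_s\ge\eta_c$, some instance has $\Gamma/T=1$. If $\eta_s<\eta_c$, some instance with $\bv h^{(t)}=\nabla F(\w^\half)$ has $\Gamma/T\ge1/(16\sqrt T)$.
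\end{prop}

In contrast, FedVFR converges in both cases, and at the rate $\mathcal O(1/T)$ when FR is exact.

\textbf{Optimality.}\quad Take equal weights and fix $J$. \textbf{Corollary~\ref{c1}} matches \textbf{Theorem~\ref{t2}} in its joint dependence on $T$ and $\rho$. Its leading $1/\sqrt T$ term also matches in $L,\Delta,\sigma,K_m$, and $E_c$. The constant in its second branch is not optimal. The smaller rate $\eta=\min\{\eta_{\max},\sqrt{\Delta/(LT)}/(\tau G)\}$ gives $Q\le36L\Delta+\bar G^2\Lambda$, which matches $L\Delta/(\rho^2T)$ up to a numerical factor when $G^2=\mathcal O(L\Delta)$. We have not shown that a single learning rate attains both optimal constants.

\textbf{Costs and Limitations.}\quad Compared with FedSFR, each model update carries two more scalars, the PS broadcasts one more vector, and each client stores one more vector. The algorithm needs the constants in Assumptions~\ref{as1} and \ref{as2}. We keep the bounded second moment of \cite{huh}, which \cite{scafcom} avoids, and we do not claim optimal lower-order terms. Finally, $\rho$ depends on the codec and the data, and we do not prove that it stays positive for any particular network. If it decays too quickly, the first branch applies.

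\section{Conclusion}
We showed that the PS need not trust FR in order to benefit from it. With scalar feedback from the clients, FedVFR keeps the optimal $1/\sqrt T$ leading term for arbitrary FR updates, and converges at the rate $\mathcal O(1/(\rho^2T))$ when the FR gradient has correlation $\rho$ with the true gradient. A lower bound shows that this dependence on $T$ and $\rho$ is the best possible.

\appendices
\section{Proofs of Lemmas \ref{l1} and \ref{l2}}
In Appendices A--C, we define the local run \eqref{local} for every client, whether or not it participates. These runs are independent of $\Am^{(t)}$ given the past. We write $\E_t$ for the expectation given everything up to the broadcast of $\w^{(t)}$. There are finitely many candidates and $\E\|\bv h^{(t)}\|^2<\infty$, so all iterates are square integrable.

\begin{proof}[Proof of Lemma~\ref{l1}]
The case $K=1$ is trivial. Otherwise the membership indicators have mean $q$, variance $q(1-q)$, and pairwise covariance $-q(1-q)/(K-1)$. Hence $\E\boldsymbol\xi=\bv 0$ and
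\[
\E\|\boldsymbol\xi\|^2=\frac{1-q}{q(K-1)}\Big(K\sum_kp_k^2\|\bv v_k\|^2-\Big\|\sum_kp_k\bv v_k\Big\|^2\Big).
\]
The claim follows from $K(1-q)=K-K_m\le K-1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l2}]
The first claim is the triangle inequality. Each coordinate of $\bv c_k^{(t)}$ is replaced by that of $\bv v_k^{(t)}$ with probability $q\delta=1/\tau$, independently of both vectors. So, for any $\bv y$ determined before iteration $t$,
\begin{equation}\label{refresh}
\E\|\bv c_k^{(t+1)}-\bv y\|^2=\Big(1-\frac1\tau\Big)\E\|\bv c_k^{(t)}-\bv y\|^2+\frac1\tau\E\|\bv v_k^{(t)}-\bv y\|^2 .
\end{equation}
Since $\E\|\bv v_k^{(t)}\|^2\le G^2$, taking $\bv y=\bv 0$ gives $\E\|\bv c_k^{(t)}\|^2\le G^2$ by induction. Thus $\E\|\bv v_k^{(t)}-\bv c_k^{(t)}\|^2\le4G^2$.

Let $b=4\eta G/\delta$ and suppose that $\E\|\bv m_k^{(t)}\|^2\le b^2$. By contraction and Minkowski's inequality,
\[
\E\|\bv m_k^{(t+1)}\|^2\le(1-q)b^2+q(1-\delta)(b+2\eta G)^2\le b^2,
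\]
because $\sqrt{1-\delta}\,(b+2\eta G)\le(1-\delta/2)b+2\eta G=b$. Hence the bound holds for all $t$. Minkowski's inequality now gives $\E[(D^{(t)})^2]\le b^2/q^2=16\eta^2\tau^2G^2$.
\end{proof}

\section{Proof of Lemma \ref{l3}}
Steps 2--5 give $\x^\half=\x^{(t)}-\eta\bv z^{(t)}$ and $\x^{(t+1)}=\x^\half-\bv u^{(t)}$, where
\[
\bv z^{(t)}=\sum_kp_k\bv v_k^{(t)}+\boldsymbol\xi^{(t)}
\]
and $\boldsymbol\xi^{(t)}$ is the sampling error of Lemma~\ref{l1} for the vectors $\bv v_k^{(t)}-\bv c_k^{(t)}$. Put $Z=\sum_t\E\|\bv z^{(t)}\|^2$.

Decompose $\bv v_k^{(t)}=\nabla F_k(\w^{(t)})+\bv n_k+\bv r_k$, where
$\bv r_k=E_c^{-1}\sum_e\big(\nabla F_k(\w_k^{(t,e)})-\nabla F_k(\w^{(t)})\big)$.
The noise $\bv n_k$ is an average of $E_c$ martingale differences. Given the past, the $\bv n_k$ are therefore centered and independent, with $\E_t\|\bv n_k\|^2\le\sigma^2/E_c$. Since $\E_t\|\w_k^{(t,e)}-\w^{(t)}\|^2\le e^2\eta_c^2G^2$, we also have $\E_t\|\bv r_k\|^2\le L^2\eta^2G^2/3\le\psi^2/3$. With Lemma~\ref{l2} and $\sum_kp_k^2\le\omega$, this yields
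\begin{align}
\E\Big\|\sum_kp_k\bv v_k^{(t)}\Big\|^2&\le3\E\|\nabla F(\w^{(t)})\|^2+3V+\psi^2,\label{mean}\\
\E\|\bv v_k^{(t)}-\nabla F_k(\x^{(t)})\|^2&\le Y:=3\sigma^2/E_c+49\psi^2 .\label{Y}
\end{align}

\emph{Descent.} We have $\E_t\bv z^{(t)}=\nabla F(\w^{(t)})+\bar{\bv r}$, where $\bar{\bv r}=\E_t\sum_kp_k\bv r_k$ and $\|\bar{\bv r}\|^2\le\psi^2/3$. By polarization and Young's inequality,
\[
\ip{\nabla F(\x^{(t)})}{\E_t\bv z^{(t)}}\ge\tfrac12\|\nabla F(\w^{(t)})\|^2-\tfrac12L^2(D^{(t)})^2-\tfrac12\|\bar{\bv r}\|^2 .
\]
Smoothness and Lemma~\ref{l2} then give
\begin{equation}\label{desc}
\sum_t\E\big[F(\x^\half)-F(\x^{(t)})\big]\le-\frac\eta2\Gamma+\frac{49}6T\eta\psi^2+\frac{L\eta^2}2Z .
\end{equation}

\emph{Control variates.} Let $X_k^{(t)}=\E\|\bv c_k^{(t)}-\nabla F_k(\x^{(t)})\|^2$, so that $X_k^{(0)}\le G^2$. Apply \eqref{refresh} with $\bv y=\nabla F_k(\x^{(t)})$, then \eqref{Y}, and then Young's inequality with parameter $1/(2\tau)$. Since $\tau\ge1$,
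\[
X_k^{(t+1)}\le\Big(1-\frac1{2\tau}\Big)X_k^{(t)}+\frac{3Y}{2\tau}+3\tau L^2\,\E\|\x^{(t+1)}-\x^{(t)}\|^2 .
\]
Summing over $t$ and using $\sum_t\E\|\x^{(t+1)}-\x^{(t)}\|^2\le2(\eta^2Z+U)$, we get
\[
\sum_tX_k^{(t)}\le2\tau G^2+3TY+12\tau^2L^2(\eta^2Z+U).
\]

\emph{Second moment.} Given the past and the local runs, $\boldsymbol\xi^{(t)}$ is centered. Lemma~\ref{l1} gives $\E\|\boldsymbol\xi^{(t)}\|^2\le q^{-1}\sum_kp_k^2(2Y+2X_k^{(t)})$. Adding \eqref{mean} and summing over $t$,
\[
Z\le3\Gamma+27TV+(1+392\omega)T\psi^2+4\omega\tau G^2+24\omega\tau^2L^2(\eta^2Z+U).
\]
The condition $\eta\le\eta_{\max}$ implies
\[
24\omega\tau^2L^2\eta^2\le\tfrac12,\qquad L\eta\le\tfrac1{12},\qquad L\eta\,\omega\tau\le\tfrac1{12},\qquad L\eta(1+392\omega)\le\tfrac{98}3 .
\]
Move the term in $Z$ to the left and multiply by $L\eta^2$ to obtain
\[
\frac{L\eta^2}2Z\le\frac\eta4\Gamma+27TL\eta^2V+\frac{98}3T\eta\psi^2+\frac{\eta G^2}3+\frac L2U .
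\]
Inserting this in \eqref{desc} proves the lemma, because $49/6+98/3<41$.\hfill$\square$

\section{Proof of Lemma \ref{l4}}
The score $s^{(T-1)}$ is defined through a fictitious iteration $T$, which does not affect the iterates. We drop the index $t$ where possible, and write $D=D^{(t+1)}$, $\bv e=\nabla F(\w^{(t+1)})$, and $y_i=\gamma\lambda_is^{(t)}$.

Let $\mathcal W^{(t)}=\sum_iW_i^{(t)}$. The definition of $\pi_i$ gives
\[
\frac{\mathcal W^{(t+1)}}{\mathcal W^{(t)}}=\frac{\sum_i\pi_i\varphi(y_i)}{\sum_i\pi_ie^{\gamma P_i}} .
\]
Use $\log x\le x-1$ in the numerator and Jensen's inequality in the denominator:
\[
\log\frac{\mathcal W^{(t+1)}}{\mathcal W^{(t)}}\le\sum_i\pi_i\Big(y_i+\frac{y_i^2}2-\gamma P_i\Big).
\]
Next, $\varphi(y)\varphi(-y)=1+y^4/4\ge1$, so $\log\varphi(y)\ge-\log\varphi(-y)\ge y-y^2/2$. Since $\mathcal W^{(T)}\ge W_j^{(T)}$ and $\mathcal W^{(0)}=1+\gamma\Delta$, every realization satisfies
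\begin{equation}\label{regret}
\sum_t\sum_i\pi_i\Big(y_i+\frac{y_i^2}2-\gamma P_i\Big)\ge\sum_t\Big(y_j-\frac{y_j^2}2-\gamma P_j\Big)-\gamma R_j .
\end{equation}

The quantities $\bv h^{(t)}$, $\pi_i$, and $P_i$ are determined before iteration $t+1$. We have $s^{(t)}=\ip{\hat{\bv g}}{\bv h^{(t)}}$, where $\hat{\bv g}=q^{-1}\sum_{k\in\Am^{(t+1)}}p_k\nabla F_k^{(t+1,0)}(\w^{(t+1)})$. By Lemma~\ref{l1}, $\E_{t+1}\hat{\bv g}=\bv e$ and $\E_{t+1}\|\hat{\bv g}\|^2\le G^2+\omega G^2=\bar G^2$. Therefore
\[
\E_{t+1}y_i=\gamma\ip{\bv e}{\bv u_i},\qquad\E_{t+1}y_i^2\le\gamma L\|\bv u_i\|^2 .
\]
Take expectations in \eqref{regret} and divide by $\gamma$. On the left, use $\bv u=\sum_i\pi_i\bv u_i$ and the convexity of the norm and its square. This gives
\begin{equation}\label{regret2}
\sum_t\E\Big[\ip{\bv e}{\bv u}-\frac{5L}2\|\bv u\|^2-LD\|\bv u\|\Big]\ge\sum_t\E\Big[\ip{\bv e}{\bv u_j}-\frac{7L}2\|\bv u_j\|^2-LD\|\bv u_j\|\Big]-R_j .
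\end{equation}

Smoothness around $\x^{(t+1)}$ and the bound $\|\x^{(t+1)}-\w^{(t+1)}\|\le D$ give
\[
F(\x^{(t+1)})-F(\x^\half)\le-\ip{\bv e}{\bv u}+LD\|\bv u\|+\frac L2\|\bv u\|^2 .
\]
So the sum in the lemma is at most $-2LU$ minus the left side of \eqref{regret2}. Finally, $\|\bv e-\bv a^{(t)}\|\le L\|\bv u\|$ implies
$\ip{\bv e}{\bv u_j}\ge\ip{\bv a^{(t)}}{\bv u_j}-\frac L2\|\bv u\|^2-\frac L2\|\bv u_j\|^2$.
Hence the right side of \eqref{regret2} is at least $\Pi_j-\frac L2U-R_j$, and the lemma follows.\hfill$\square$

\section{Proofs of Theorem \ref{t1} and Corollary \ref{c1}}
Add Lemmas~\ref{l3} and \ref{l4}. The left sides telescope to $\E F(\x^{(T)})-F(\w^{(0)})\ge-\Delta$. Thus, for every $j$,
\begin{equation}\label{master}
\frac\eta4\Gamma+LU+\Pi_j\le\Delta+\mathcal E+R_j .
\end{equation}
For $j=0$ we have $\Pi_0=0$ and $R_0=\gamma^{-1}\log(1+\gamma\Delta)\le\Delta$. Multiplying \eqref{master} by $4/(\eta T)$ proves (i).

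For $j\ge1$ we have $LR_j=\bar G^2(\Lambda-1)$. The inequality $D\|\bv u_j\|\le\|\bv u_j\|^2+D^2/4$ and Lemma~\ref{l2} give
\[
L\Pi_j\ge L\lambda_jC-5L^2\lambda_j^2B-4T\psi^2 .
\]
Since $\omega\le1/q\le\tau^2$ and $\sigma\le G$, we have $V\le\tau^2G^2$. With $L\eta\le1/12$, this gives $L\mathcal E\le31T\psi^2+G^2$. Hence \eqref{master} implies
\[
L^2U+L\lambda_jC-5L^2\lambda_j^2B\le Q .
\]
By the condition on $\kappa$, some $\lambda_j$ equals $\theta\kappa/(10L)$ with $\theta\in[1/2,1]$. For this $j$,
\[
L\lambda_jC-5L^2\lambda_j^2B=\frac{C^2}{10B}\Big(\theta-\frac{\theta^2}2\Big)\ge\frac3{80}\rho^2A .
\]
We also have $\|\nabla F(\w^{(0)})\|^2\le2L\Delta$ and $\|\nabla F(\w^{(t+1)})\|\le\|\bv a^{(t)}\|+L\|\bv u^{(t)}\|$. Therefore
\[
\Gamma\le2L\Delta+2A+2L^2U\le2Q+\frac{160}{3\rho^2}Q\le\frac{56Q}{\rho^2},
\]
which proves (ii).

For the corollary, bound $1/\eta$ in (i) by the sum of the reciprocals of the three entries that define $\eta$. Bound the terms in $\eta$ and $\eta^2$ using the second and third entries, respectively. In (ii), use $T\eta^2\le\Delta/(LV)$ and $\tau^2G^2/V\ge1$.\hfill$\square$

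\section{Proof of Theorem \ref{t2}}
\emph{The chain.} We use the function of Carmon, Duchi, Hinder, and Sidford \cite{carmon}. Let $\Psi(x)=\exp(1-(2x-1)^{-2})$ for $x>1/2$ and $\Psi(x)=0$ otherwise, and let $\Phi(x)=\sqrt e\int_{-\infty}^xe^{-s^2/2}\,ds$. On $\mathbb R^m$, define $f=\sum_{i=1}^m\ell_i$, where
\[
\ell_1(\bv y)=-\Psi(1)\Phi(y_1),\qquad\ell_i(\bv y)=\Psi(-y_{i-1})\Phi(-y_i)-\Psi(y_{i-1})\Phi(y_i)\quad(i\ge2).
\]
The following facts are from \cite[Lemmas 1--3]{carmon} and \cite[Lemma 2]{arjevani}.
\begin{itemize}
\item[(a)] $f(\bv 0)-\inf f\le12m$, $\|\nabla f\|\le23\sqrt m$, and $f$ is $152$-smooth.
\item[(b)] If $|y_m|<1$, then some $j$ has $|y_j|<1$ and $|\partial_jf(\bv y)|>1$.
\item[(c)] $0\le\Psi<e$, $0\le\Psi'\le\sqrt{54/e}$, $0<\Phi<\sqrt{2\pi e}$, and $0<\Phi'\le\sqrt e$.
\end{itemize}
At most one of the two products in $\ell_i$ is nonzero, so (c) gives $\|\nabla\ell_i\|\le23$. Let $\nu(\bv y)$ be the largest $i$ with $|y_i|>1/2$, or $0$ if there is none, and put $\ell_{m+1}=0$. Then $\nabla f(\bv y)=\sum_{i\le\nu(\bv y)+1}\nabla\ell_i(\bv y)$.

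\emph{The objective.} Let $\varepsilon^2$ be $10^{-5}$ times the minimum in the theorem, and set
\[
m=\Big\lfloor\frac{L\Delta}{1836\varepsilon^2}\Big\rfloor\ge\frac{L\Delta}{3672\varepsilon^2},\qquad R=300\sqrt m,\qquad\boldsymbol\chi(\x)=\frac{R\x}{\sqrt{R^2+\|\x\|^2}} .
\]
The Jacobian $\nabla\boldsymbol\chi=R(R^2+\|\x\|^2)^{-1/2}(\bv I-\boldsymbol\chi\boldsymbol\chi^{\mathsf T}/R^2)$ has norm at most $1$. It is $(3/R)$-Lipschitz, because the third derivative of $\sqrt{1+\|\x\|^2}$ has norm at most $3$. For a matrix $\bv O\in\mathbb R^{N\times m}$ with orthonormal columns $\bv o_j$, write $\bv y=\bv O^{\mathsf T}\boldsymbol\chi(\x)$ and define
\begin{equation}\label{hard}
\hat F(\x)=f(\bv y)+\frac R5\sqrt{R^2+\|\x\|^2},\qquad
\nabla\hat F(\x)=\nabla\boldsymbol\chi(\x)\,\bv O\,\nabla f(\bv y)+\frac15\boldsymbol\chi(\x).
\end{equation}
By (a), $\hat F$ is $153$-smooth, $\hat F(\bv 0)-\inf\hat F\le12m$, and $\|\nabla\hat F\|\le83\sqrt m$.

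We claim that $\|\nabla\hat F(\x)\|\ge1/2$ whenever $|y_m|<1$. If $\|\x\|\ge R/2$, then $\|\boldsymbol\chi\|\ge R/\sqrt5$, so $\|\nabla\hat F\|\ge R/(5\sqrt5)-23\sqrt m>1$. Otherwise, take $j$ from (b). Then
\[
|\ip{\bv o_j}{\nabla\hat F(\x)}|\ge\frac2{\sqrt5}\Big(1-\frac{23\sqrt m}R\Big)-\frac15>\frac12 .
\]

Give every client the objective $F(\w)=(153\varepsilon^2/L)\hat F(\x)$, where $\x=L\w/(153\varepsilon)$. Then $\nabla F(\w)=\varepsilon\nabla\hat F(\x)$. Thus $F$ is $L$-smooth, $F(\bv 0)-\inf F\le\Delta$, and $\|\nabla F\|^2\le83^2m\varepsilon^2\le4L\Delta$.

\emph{The oracles.} Each query tosses an independent coin $z\in\{0,1\}$. For a stochastic gradient query, $\Pr(z=1)=\mu:=\min\{1,529\varepsilon^2/\sigma^2\}$. The answer is $\varepsilon$ times the gradient formula in \eqref{hard}, with $\nabla f(\bv y)$ replaced by
\[
\sum_{i\le\nu(\bv y)}\nabla\ell_i(\bv y)+\frac z\mu\nabla\ell_{\nu(\bv y)+1}(\bv y).
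\]
It is unbiased, with variance at most $529\varepsilon^2(1-\mu)/\mu\le\sigma^2$. So Assumption~\ref{as2} holds with $G^2=\sigma^2+4L\Delta$. For an FR query, $\Pr(z=1)=\rho^2$ and the answer is $\bv h=z\nabla F(\w)$, which has the stated moments.

\emph{Progress.} Draw $\bv O$ uniformly, independently of the coins and of the algorithm's seed. List the $T(n+2)$ models and query points in order, and denote them by $\x_i$ after rescaling. Let $\nu_i$ be the number of coins equal to $1$ before the $i$th point, capped at $m$. Consider an ideal run in which the $i$th point, if it is a query, is answered after setting all columns of $\bv O$ beyond $\nu_{i+1}$ to zero.

Given the coins and the seed, the ideal point $\x_i$ depends only on $\bv o_1,\dots,\bv o_{\nu_i}$. Given these columns, each later column is uniform on the unit sphere of a subspace of dimension at least $N-m$. Hence $\E\ip{\bv o_j}{\boldsymbol\chi(\x_i)}^2\le R^2/(N-m)$ for $j>\nu_i$. By Markov's inequality and a union bound, the event
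\[
\mathcal G=\big\{|\ip{\bv o_j}{\boldsymbol\chi(\x_i)}|\le1/2\ \text{ for all $i$ and all $j>\nu_i$}\big\}
\]
has probability at least $3/4$ when $N\ge m+16T(n+2)mR^2$.

On $\mathcal G$, the true and ideal runs coincide, by induction on $i$. Indeed, at the $i$th point $\nu(\bv y)\le\nu_i$, and this value is unchanged by setting later columns to zero. The true answer involves only links $\ell_l$ with $l\le\min\{m,\nu(\bv y)+z\}\le\nu_{i+1}$. These links and their gradients involve only the first $\nu_{i+1}$ columns of $\bv O$, so the two answers agree.

The expected number of coins equal to $1$ is
\[
T(n\mu+\rho^2)\le(529\cdot10^{-10}+10^{-5})\frac{L\Delta}{\varepsilon^2}\le\frac m4 .
\]
So fewer than $m$ coins equal $1$ with probability at least $3/4$. With probability at least $1/2$, this event and $\mathcal G$ both hold. Then every model has $|y_m|\le1/2$, and hence $\|\nabla F(\w^{(t)})\|\ge\varepsilon/2$. The average of $\Gamma/T$ over $\bv O$ is therefore at least $\varepsilon^2/8$, and some fixed $\bv O$ attains this bound.\hfill$\square$

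\section{Proof of Proposition \ref{p1}}
Here the memories vanish. An iteration is $w^\half=w^{(t)}-\eta_cg^{(t)}$ followed by $w^{(t+1)}=w^\half-\eta_sh^{(t)}$, where $g^{(t)}$ is the client's stochastic gradient. Let $F$ be the Huber function with $F(0)=0$ and $F'(w)=\max\{-\theta,\min\{w,\theta\}\}$.

If $\eta_s\ge\eta_c$, take $\theta=w^{(0)}=1$, exact client gradients, and the constant FR gradient $h^{(t)}=-\eta_c/\eta_s$. Then $w^{(t)}=1$ for all $t$, so $\Gamma/T=1$.

Now let $\eta_s<\eta_c$ and $h^{(t)}=F'(w^\half)$. If $\eta_c\le T^{-1/2}$, take $\theta=T^{-1/4}$, $w^{(0)}=3T^{1/4}$, and exact client gradients. Then $F(w^{(0)})\le3$. The total movement is at most $2T\eta_c\theta\le2T^{1/4}$, so $F'(w^{(t)})=\theta$ throughout and $\Gamma/T=T^{-1/2}$.

If $\eta_c>T^{-1/2}$, take $\theta=w^{(0)}=1$ and add independent uniform signs $\pm1$ to the client gradients. The iterates stay in $[-1,1]$, where $F'(w)=w$. Thus $v_t=\E[(w^{(t)})^2]$ satisfies
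\[
v_{t+1}=(1-\eta_s)^2\big((1-\eta_c)^2v_t+\eta_c^2\big)\ge(1-4\eta_c)v_t+\eta_c^2/4 .
\]
Summing over $t$ and using $v_T\le1=v_0$ gives $\Gamma/T\ge\eta_c/16>1/(16\sqrt T)$.\hfill$\square$

\end{document}
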